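# Debiased regression adjustment in rerandomized experiments with proportionally many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Yang and Wang proved that a debiased regression adjustment estimator is asymptotically normal under complete randomization when the number of covariates $p$ is comparable to the sample size $n$. They left rerandomization open. We extend their theorem to Mahalanobis rerandomization on all $p$ covariates, with covariates and potential outcomes fixed. Their estimator becomes asymptotically biased under this design, and it can be inconsistent. For nonvanishing acceptance probabilities, a closed-form correction restores normality and never increases the asymptotic variance, even under complete randomization. For equal arms, we replace the leverage scores by design-adapted ones and prove normality down to acceptance probabilities $e^{-cp}$. We provide conservative variance estimators in both regimes. We also weaken the residual condition of the original theorem to one that is necessary and sufficient.

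## 1. Introduction

Covariates can improve a randomized experiment at two stages. The analyst can adjust for them by regression (Lin, 2013). The designer can discard assignments that leave them unbalanced, which is called rerandomization (Morgan and Rubin, 2012). For a fixed number of covariates the two combine easily: if every design covariate is adjusted for, rerandomization does not change the limit law of the adjusted estimator (Li and Ding, 2020).

With many covariates, regression adjustment is biased. Lu, Yang and Wang (2025), abbreviated LYW below, removed this bias under complete randomization and proved a central limit theorem that allows $p\asymp n$. In their conclusion they proposed studying rerandomization in the same regime. We take up that problem. The fixed-dimensional conclusion turns out to fail, because the right bias correction depends on the design.

We use the following notation. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_4$ is the $\ell^4$ or Schatten 4-norm. The matrix $A^\circ$ is $A$ with its diagonal set to zero, $x\circ y$ is the entrywise product, and $P=I-\mathbf 1\mathbf 1^\top/n$. We write $U_n\,\dot\sim\,V_n$ when the bounded-Lipschitz distance between the two laws tends to zero.

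### 1.1. Framework, related work and summary of results

Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and covariates $X_i\in\mathbb R^p$ with nonsingular covariance matrix $S_X^2$. The target is the mean $\bar\tau$ of $\tau_i=Y_i(1)-Y_i(0)$. Under complete randomization, $Z\in\{0,1\}^n$ is uniform subject to having $n_z=nr_z$ units in arm $z$. We observe $Y_i=Y_i(Z_i)$.

Let $H$ be the hat matrix of the centered covariates, let $\bar Y_z$ be the observed mean in arm $z$, and put
$$\alpha=\frac pn,\quad y(z)=PY(z),\quad e(z)=(I-H)y(z),\quad \hat y_i=Y_i-\bar Y_{Z_i},\quad W=\frac{Z-r_1\mathbf 1}{\sqrt{r_1r_0}}.$$
Let $\hat\beta_z$ be $S_X^{-2}$ times the sample covariance of $X$ and $Y$ in arm $z$. The estimator of LYW is
$$\begin{aligned}\hat\tau_{\rm adj}&=\bar Y_1-\bar Y_0-(\bar X_1-\bar X)^\top\hat\beta_1+(\bar X_0-\bar X)^\top\hat\beta_0,\\ \hat\tau_{\rm db}&=\hat\tau_{\rm adj}+\frac{r_0}{r_1n_1}\sum_{Z_i=1}H_{ii}\hat y_i-\frac{r_1}{r_0n_0}\sum_{Z_i=0}H_{ii}\hat y_i.\end{aligned}\tag{1}$$

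**Assumption 1.** $r_1$ converges to a number in $(0,1)$.

**Assumption 2.** $\|y(z)\|^2=O(n)$ and $\|y(z)\|_\infty=o(\sqrt n)$ for $z=0,1$.

Define
$$g=\sqrt{r_1r_0}\,P(I-H^\circ)\Big\{\frac{y(1)}{r_1}+\frac{y(0)}{r_0}\Big\},\qquad f=r_1r_0\Big\{\frac{y(1)}{r_1^2}-\frac{y(0)}{r_0^2}\Big\},$$
$$\sigma_{\rm hd}^2=\frac{\|g\|^2}{n-1}+\frac{1}{2(n-1)}\sum_{i\ne j}H_{ij}^2(f_i+f_j)^2.$$
Under complete randomization and Assumptions 1–2, Proposition B.3 of LYW gives
$$\sqrt n(\hat\tau_{\rm db}-\bar\tau)=n^{-1/2}\{g^\top W-W^\top H^\circ\operatorname{diag}(f)W\}+o_{\mathbb P}(1).\tag{2}$$
Their Theorem 2 further assumes that $\|e(z)\|_\infty=o(\sqrt n)$ for both $z$, and that one of the two terms of $\sigma_{\rm hd}^2$ stays away from zero. It concludes that
$$\sqrt n(\hat\tau_{\rm db}-\bar\tau)/\sigma_{\rm hd}\ \dot\sim\ \mathcal N(0,1).\tag{3}$$

The Mahalanobis imbalance is $M=W^\top HW$, up to the factor $1-1/n$. Rerandomization with threshold $a$ is complete randomization conditioned on $M\le a$. We denote its law by $\mathbb P_a$ and its acceptance probability by $\pi_a$. Complete randomization is the case $a=\infty$.

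On the analysis side, Lei and Ding (2021), Chiang, Matsushita and Otsu (2023) and Song (2025) treat ranges with $p=o(n)$. Zhao et al. (2024) relate (1) to higher-order influence functions, and Abadie et al. (2025) develop unbiased leave-one-out ridge adjustment. These results concern simple or complete randomization.

On the design side, Li, Ding and Rubin (2018) and Li and Ding (2020) keep $p$ fixed. Wang and Li (2022) allow $p\to\infty$ and $\pi_a\to0$, but need $\pi_a$ to dominate the error of a $p$-dimensional normal approximation. Their bounds therefore cover neither $p\asymp n$ nor exponentially small $\pi_a$ in that regime. Zhang, Wei and Liu (2026) combine sparse high-dimensional adjustment with fixed-dimensional rerandomization.

We strengthen (3) in three ways.

1. Under complete randomization, we find the exact condition for (3), and we lower the variance from $\sigma_{\rm hd}^2$ to $\sigma_{\rm hd}^2-\lambda^2$ for an explicit $\lambda$.
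2. When $\pi_a$ stays away from zero, we find the limit of $\hat\tau_{\rm db}$, which is generally neither centered nor normal, and we correct it.
3. With equal arms, we obtain normality whenever $\pi_a\to0$ at a rate $e^{-o(p)}$. Under two further regularity conditions we reach $\pi_a=e^{-cp}$.

Sections 2 and 3 state these results. Section 4 treats inference, Section 5 examines the assumptions, and Section 6 concludes. All proofs are in the Supplement.

## 2. A corrected estimator for nonvanishing acceptance probabilities

Put
$$q_i=H_{ii}(1-H_{ii})=\sum_{j\ne i}H_{ij}^2,\quad \nu=\sum_iq_i,\quad \eta_i=H_{ii}-\alpha,\quad \gamma=\frac{r_0-r_1}{\sqrt{r_1r_0}}.$$
Since $W_i^2=1+\gamma W_i$ and $\mathbf 1^\top W=0$,
$$M-p=\gamma\eta^\top W+W^\top H^\circ W.\tag{4}$$
This has the same form as (2), and the two statistics are correlated. Define
$$\sigma_M^2=\gamma^2\|\eta\|^2+2\nu,\qquad \lambda=\frac{\gamma\eta^\top g-2q^\top f}{\sigma_M\sqrt n}=\frac{\sum_z w(z)^\top y(z)}{\sigma_M\sqrt n},$$
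where $w(z)=\{(r_0-r_1)(I-H^\circ)\eta+2(-1)^zr_{1-z}\,q\}/r_z$.

The covariance $\lambda$ is linear in the potential outcomes, so it can be estimated and $M$ can serve as a control variate:
$$\hat\lambda=\frac1{\sigma_M\sqrt n}\sum_i\frac{w_i(Z_i)\hat y_i}{r_{Z_i}},\qquad \hat\tau_{\rm m}=\hat\tau_{\rm db}-\hat\lambda\,\frac{M-p}{\sigma_M\sqrt n}.$$

**Assumption 3.** $\|r_0e(1)+r_1e(0)\|_\infty=o(\sqrt n)$.

**Theorem 1.** *Let Assumptions 1–2 hold.*

*(i) Under complete randomization, $\sqrt n(\hat\tau_{\rm db}-\bar\tau)\,\dot\sim\,\mathcal N(0,\sigma_{\rm hd}^2)$ if and only if Assumption 3 holds.*

*(ii) Suppose that Assumption 3 holds, $\sigma_M\to\infty$ and $\liminf\pi_a>0$. The case $a=\infty$ is allowed. Let $\varepsilon_1,\varepsilon_2$ be independent standard normals. Under $\mathbb P_a$,*
$$\sqrt n(\hat\tau_{\rm db}-\bar\tau)\ \dot\sim\ (\sigma_{\rm hd}^2-\lambda^2)^{1/2}\varepsilon_1+\lambda\varepsilon_2\ \Big|\ \varepsilon_2\le\frac{a-p}{\sigma_M},$$
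$$\sqrt n(\hat\tau_{\rm m}-\bar\tau)\ \dot\sim\ \mathcal N(0,\sigma_{\rm hd}^2-\lambda^2).$$

The condition $\sigma_M\to\infty$ holds whenever $p\to\infty$ and the leverages stay away from one. At $\pi_a=0.001$, the limit law of $\sqrt n(\hat\tau_{\rm db}-\bar\tau)$ has mean about $-3.37\lambda$.

Equal leverages give $\lambda=0$, but in general $\lambda^2$ can account for all of $\sigma_{\rm hd}^2$. For an example, take equal arms, split the first half of the units into pairs, and use the $n/4$ within-pair contrasts as covariates. Let $Y_i(1)=-Y_i(0)$ be $1/2$ on the first half and $-1/2$ on the second. Then $\lambda^2=1/4$ and $\sigma_{\rm hd}^2\to1/4$.

## 3. Asymptotic normality with exponentially small acceptance probabilities

In this section $n_1=n_0$. Then $W_i=\pm1$, $f_i=\tau_i-\bar\tau$, and $\mathbb P_a$ is invariant under $W\mapsto-W$. Write
$$a=p-\delta\nu,\qquad u=y(1)+y(0),\qquad \Sigma=\operatorname{cov}_a(W).$$
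Define the *design leverages* and the corresponding estimator by
$$\ell_i=\mathbb E_a\{W_i(HW)_i\}=(H\Sigma)_{ii},\qquad \hat\tau_{\rm rr}=\hat\tau_{\rm adj}+\frac2n\sum_i\ell_iW_i\hat y_i.$$
This is (1) with $\ell_i$ in place of $H_{ii}$. Under complete randomization, $\ell_i=nH_{ii}/(n-1)$.

Let $\omega=(I-H+\operatorname{diag}\ell)W$, and put
$$\Omega_1=\operatorname{cov}_a(\omega),\qquad\Omega_2=\operatorname{cov}_a(\omega\circ W),\qquad\sigma_a^2=\frac{u^\top\Omega_1u+f^\top\Omega_2f}{n}.$$
The quantities $\ell,\Sigma,\Omega_1,\Omega_2$ depend only on $H$ and $a$. We treat them as known, in the same way as inclusion probabilities.

**Assumption 4.** $p\to\infty$ and $\nu\ge c_1p$ for a constant $c_1>0$.

**Assumption 5.** Either $\delta\to0$, or $\liminf p^{-1}\sum_{i\ne j}H_{ij}^2\,1\{|H_{ij}|\le\epsilon\}>0$ for every $\epsilon>0$.

**Assumption 6.** $\|\Sigma(I-H+\operatorname{diag}\ell)u\|_\infty=o(\sqrt n)$.

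Assumption 5 excludes lattice behavior of $M$. Assumption 6 says that no single assignment remains correlated with the estimator. For $a=\infty$ it reduces to Assumption 3, which is necessary by Theorem 1(i).

**Theorem 2.** *There is $\delta_0>0$, depending only on $c_1$, with the following property. Suppose that $n_1=n_0$, $\delta\le\delta_0$, $\delta\sqrt p\to\infty$, and Assumptions 2–6 hold. Then:*

*(i) $\log\pi_a=-\{1+O(\delta)+o(1)\}\,\delta^2\nu/4$.*

*(ii) $\sigma_a=O(1)$, and under $\mathbb P_a$,*
$$\sqrt n(\hat\tau_{\rm rr}-\bar\tau)\ \dot\sim\ \mathcal N(0,\sigma_a^2).$$

*(iii) If $\delta\to0$, Assumptions 5–6 follow from the others, and $\sigma_a^2=\sigma_{\rm hd}^2-\lambda^2+o(1)$.*

*(iv) Under $\mathbb P_a$,*
$$\hat\tau_{\rm db}-\bar\tau=\frac\delta n\sum_iH_{ii}(1-H_{ii})(\tau_i-\bar\tau)+O(\delta^2\sqrt\alpha)+O_{\mathbb P}(n^{-1/2}).$$

*The constants in $O(\delta)$ and $O(\delta^2\sqrt\alpha)$ depend only on $c_1$ and on the bound in Assumption 2.*

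The hypotheses can be restated in terms of $\pi_a$. Under complete randomization $(M-p)/\sigma_M$ is asymptotically standard normal (Appendix B), so $\pi_a\to0$ forces $\delta\sqrt p\to\infty$. By (i) and the monotonicity of $\pi_a$, the theorem covers every $\pi_a\to0$ with $\pi_a\ge e^{-cp}$, for some $c=c(c_1)>0$. Applying (i) to a slowly vanishing $\delta$ shows likewise that $\pi_a=e^{-o(p)}$ falls under (iii).

By (iv), $\hat\tau_{\rm db}$ is inconsistent when $\liminf|q^\top f|/n>0$ and $\delta$ is a small positive constant.

### 3.1. Efficiency improvement over complete randomization

For constant $\delta$, rerandomization changes the variance at first order. Let $\sigma_{\rm cre}^2=\|u\|^2/(n-1)$ be the scaled variance of the difference in means, and let $R^2=\|Hu\|^2/\|u\|^2$.

**Corollary 1.** *In Theorem 2, suppose that the effects $\tau_i$ are constant and $\max_i|H_{ii}-\alpha|\to0$. Then*
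$$\sigma_a^2=\sigma_{\rm hd}^2-\delta\alpha G\sigma_{\rm cre}^2+O(\delta^2)+o(1),\qquad G=(5\alpha-1)R^2-(1+\alpha)(3\alpha-1).$$

LYW show that $\hat\tau_{\rm db}$ can beat the difference in means only if $R^2>(\alpha^2+2\alpha)/(1+2\alpha)$. At this boundary $G=(1-\alpha)(1-\alpha+\alpha^2)/(1+2\alpha)$, and at $R^2=1$ we have $G=3\alpha(1-\alpha)$. Since $G$ is affine in $R^2$, it is positive throughout that range. So if $\alpha$ has a limit in $(0,1)$ and $\sigma_{\rm cre}$ stays away from zero, a small constant $\delta$ gives a strict further gain whenever adjustment is worthwhile.

## 4. Inference

Under the hypotheses of (3), Theorem 3 of LYW supplies an estimator satisfying $\hat\sigma_{\rm hd}^2\ge\sigma_{\rm hd}^2+o_{\mathbb P}(1)$ under complete randomization. For the setting of Section 3, define
$$\hat\sigma_a^2=\frac4n\Big\{\sum_i\Omega_{1,ii}\,\hat y_i^2+\sum_{i\ne j}\frac{\Omega_{1,ij}+W_iW_j\Omega_{2,ij}}{1+\Sigma_{ij}W_iW_j}\,\hat y_i\hat y_j\Big\}.$$

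**Theorem 3.** *(i) Under the hypotheses of (3) and of Theorem 1(ii), $\hat\sigma_{\rm hd}^2-\hat\lambda^2\ge\sigma_{\rm hd}^2-\lambda^2+o_{\mathbb P}(1)$ under $\mathbb P_a$.*

*(ii) Under the hypotheses of Theorem 2, $\hat\sigma_a^2=\sigma_a^2+S_\tau^2+o_{\mathbb P}(1)$, where $S_\tau^2$ is the finite-population variance of the $\tau_i$.*

The resulting Wald intervals are asymptotically conservative whenever the true variance stays away from zero. The inflation in (ii) is Neyman's usual one, and it vanishes for constant effects.

## 5. Justification of assumptions

Here the finite population is drawn at random, and $\delta$ is deterministic and as in Theorem 2. An assumption *holds in probability* if its $o(\cdot)$ statements hold in probability and its bounds hold with probability tending to one.

**Proposition 1.** *(i) Fix any covariates satisfying Assumptions 4–5. Let $u=Q\varepsilon$, where $Q$ is deterministic, $\|Q\|=o(n^{1/4})$, and $\mathbb E(w^\top\varepsilon)^4\le C\|w\|^4$ for all $w$. Then Assumptions 3 and 6 hold in probability.*

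*(ii) Let the $X_i$ be i.i.d. nondegenerate Gaussian, with $p\to\infty$ and $\limsup\alpha<1$. Let $Y_i(z)=\mu_z+X_i^\top\beta_z+\varepsilon_i(z)$ with $\operatorname{var}(X_i^\top\beta_z)=O(1)$. Suppose the error pairs are i.i.d., centered and independent of the covariates, with bounded fourth moments. Then Assumptions 2–6 hold in probability.*

## 6. Conclusion

With proportionally many covariates, rerandomization and regression adjustment cannot be analyzed separately. Once the bias correction is adapted to the design, the theorem of LYW extends to exponentially small acceptance probabilities.

Three limitations remain. For $\pi_a\to0$ we treat only equal arms. The constant $\delta_0$ is small and has not been optimized. In practice $\ell$, $\Sigma$ and $\Omega_k$ would be simulated from the design, and we have not analyzed that simulation error.

## References

- Abadie, A., Ghadiri, M., Jadbabaie, A. and JafariNodeh, M. (2025). arXiv:2511.03236.
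- Bauerschmidt, R. and Bodineau, T. (2019). *J. Funct. Anal.* 276.
- Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). *Ann. Probab.* 33.
- Caffarelli, L. (2000). *Comm. Math. Phys.* 214.
- Chatterjee, S. (2009). *Probab. Theory Related Fields* 143.
- Chiang, H., Matsushita, Y. and Otsu, T. (2023). arXiv:2302.00469.
- Erdős, P. and Rényi, A. (1959). *Publ. Math. Inst. Hungar. Acad. Sci.* 4.
- Fang, X., Xie, Y. and Zhao, Y.-K. (2025). arXiv:2511.06196.
- Götze, F. (1979). *Z. Wahrsch. Verw. Gebiete* 50.
- Helffer, B. and Sjöstrand, J. (1994). *J. Stat. Phys.* 74.
- Lee, S., Deb, N. and Mukherjee, S. (2025). arXiv:2503.21152.
- Lei, L. and Ding, P. (2021). *Biometrika* 108.
- Li, X. and Ding, P. (2020). *J. R. Stat. Soc. B* 82.
- Li, X., Ding, P. and Rubin, D. B. (2018). *Proc. Natl. Acad. Sci.* 115.
- Lin, W. (2013). *Ann. Appl. Stat.* 7.
- Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Ann. Statist.* 53; arXiv:2309.02073.
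- Morgan, K. L. and Rubin, D. B. (2012). *Ann. Statist.* 40.
- Song, D. (2025). arXiv:2511.08539.
- Stone, C. (1965). *Ann. Math. Statist.* 36.
- Vaaler, J. D. (1985). *Bull. Amer. Math. Soc.* 12.
- Wang, Y. and Li, X. (2022). *Ann. Statist.* 50.
- Whittle, P. (1960). *Theory Probab. Appl.* 5.
- Zhang, H., Wei, Y. and Liu, H. (2026). arXiv:2610.27741.
- Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). arXiv:2411.08491.

---

# Supplement

Appendix A gives two lemmas for independent signs, and Appendix B deduces Theorem 1. Appendix C proves a normal approximation under an exponentially tilted measure, and Appendix D transfers it to rerandomization. Appendices E–G prove the remaining results.

Several tools are borrowed.

- Conditioning by Fourier inversion goes back to Erdős and Rényi (1959), and band-limited smoothing to Stone (1965).
- The decoupling in Lemma D.2 follows Götze (1979).
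- Appendix C uses the Hubbard–Stratonovich decomposition as in Bauerschmidt and Bodineau (2019), the covariance representation of Helffer and Sjöstrand (1994), and the second-order Poincaré idea of Chatterjee (2009).

For normal approximation of linear statistics of Ising models, see Lee, Deb and Mukherjee (2025) and Fang, Xie and Zhao (2025). We also need quadratic statistics and conditioning on a rare event, so we give a direct proof.

**Notation.** A *polynomial* is a function $U=\text{const}+c^\top\xi+\xi^\top B\xi$ on $\{\pm1\}^n$, with $B$ symmetric and zero on the diagonal. The coefficients of a polynomial named $T$ are $(b,A)$. Put
$$|U|=\|c\|+\|B\|_F,\qquad |U|_4=\|c\|_4+\|B\|_4.$$
If $|U|=O(1)$ and $\|c\|_\infty+\|B\|\to0$, then $|U|_4\to0$. Let $\partial_iF=\{F|_{\xi_i=1}-F|_{\xi_i=-1}\}/2$. We often use $\|H^\circ\|\le1$ and the row bound $\sum_i\|B_{i\cdot}\|^4\le\|B\|_4^4$, which holds for every matrix.

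## A. Some useful lemmas

In this appendix the $\xi_i\in\{\pm1\}$ are independent, with means $m_i$ and variances $v_i>0$. Put $\tilde\xi=\xi-m$ and $D=\operatorname{diag}(v)$. Write
$$T=b^\top\tilde\xi+\tilde\xi^\top A\tilde\xi,\qquad U=\text{const}+c^\top\tilde\xi+\tilde\xi^\top B\tilde\xi,\qquad L=1+\|c\|+\|B\|_F.$$
By Whittle (1960), the $L^k$ norm of a centered linear or quadratic form in $\tilde\xi$ is at most $C_k$ times the Euclidean norm of its coefficients.

**Lemma A.1.**
$$\big|\mathbb E(Te^{\mathrm iU})-\mathrm i\operatorname{cov}(T,U)\,\mathbb Ee^{\mathrm iU}\big|\le C\{(\|b\|_4+\|A\|_4)L^2+\|B\|\|b\|\}.$$

*Proof.* We have $T=\sum_i\tilde\xi_i\chi_i$, where $\chi=b+A\tilde\xi$ and $\chi_i$ does not depend on $\xi_i$. Hence $\mathbb E(TF)=\sum_iv_i\mathbb E(\chi_i\partial_iF)$ for every $F$. In particular, $\Gamma=\chi^\top D\,\partial U$ has mean $\operatorname{cov}(T,U)$, where $\partial U=c+2B\tilde\xi$.

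Since $|\partial_ie^{\mathrm iU}-\mathrm ie^{\mathrm iU}\partial_iU|\le2(\partial_iU)^2$,
$$|\mathbb E(Te^{\mathrm iU})-\mathrm i\mathbb E(\Gamma e^{\mathrm iU})|\le2\mathbb E(\|\chi\|_4\|\partial U\|^2)\le C(\|b\|_4+\|A\|_4)L^2.$$
Finally,
$$\Gamma=b^\top Dc+\tilde\xi^\top(ADc+2BDb)+2\tilde\xi^\top ADB\tilde\xi$$
has standard deviation at most $C(\|A\|L+\|B\|\|b\|)$. ∎

We use bounds of this kind as follows. Let $T$ be centered and uncorrelated with $U_0$, and suppose the left side tends to zero for $U=U_0+rT$, uniformly in $r\in[0,1]$. Then $F(r)=\mathbb Ee^{\mathrm i(U_0+rT)}$ satisfies $F'=-r\operatorname{var}(T)F+o(1)$, so
$$\mathbb Ee^{\mathrm i(U_0+T)}=e^{-\operatorname{var}(T)/2}\,\mathbb Ee^{\mathrm iU_0}+o(1).\tag{A.1}$$

**Lemma A.2.** For $|\vartheta|\le\pi/2$,
$$\big|\mathbb E\exp(\mathrm iU+\mathrm i\vartheta\mathbf 1^\top\xi)\big|\le \frac{CL^2}{1+\vartheta^2\sum_iv_i}.$$

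*Proof.* Expand $F=e^{\mathrm i\vartheta\mathbf 1^\top\xi}$ and $G=e^{\mathrm iU}$ in the orthonormal basis $\prod_{i\in S}\tilde\xi_i/\sqrt{v_i}$.

The weights $|\hat F(S)|^2$ form a probability distribution. Under it, $|S|$ is a sum of independent Bernoulli variables with total mean $\varrho=\sin^2\vartheta\sum_iv_i$. Since $(1+j)^{-2}\le2\int_0^1t(1-t)^jdt$,
$$\sum_S(1+|S|)^{-2}|\hat F(S)|^2\le\min(1,2\varrho^{-2}).$$
Next, $|\partial_iG|\le|\partial_iU|$ and $|\partial_i\partial_jG|\le|\partial_iU||\partial_jU|+6|B_{ij}|$. Thus
$$\sum_S(1+|S|)^2|\hat G(S)|^2\le1+3\sum_i\mathbb E|\partial_iG|^2+\sum_{i\ne j}\mathbb E|\partial_i\partial_jG|^2\le CL^4.$$
The Cauchy–Schwarz inequality completes the proof. ∎

## B. Proof of Theorem 1

First let the $Z_i$ be independent Bernoulli$(r_1)$. Put $\xi=2Z-\mathbf 1$ and $\bar N=n^{-1/2}\mathbf 1^\top\tilde\xi$. Complete randomization is this law conditioned on $\bar N=0$. Since $\sqrt n\bar N$ is an even integer,
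$$1\{\bar N=0\}=\frac1{\pi\sqrt n}\int_{|\theta|\le\pi\sqrt n/2}e^{\mathrm i\theta\bar N}d\theta.\tag{B.1}$$

Let $T$ be the leading term of (2). Its quadratic part has operator norm $O(\|f\|_\infty/\sqrt n)=o(1)$ and bounded Frobenius norm. Also $\|g\|^2=O(n)$, and, given Assumption 2, Assumption 3 is equivalent to $\|g\|_\infty=o(\sqrt n)$.

Let $M'$ be the right side of (4) divided by $\sigma_M$. Its coefficients have bounded Euclidean norms, and their 4-norms vanish when $\sigma_M\to\infty$. Both $T$ and $M'$ are uncorrelated with $\bar N$, and
$$\operatorname{var}T=(1-1/n)\sigma_{\rm hd}^2,\qquad \operatorname{var}M'=1,\qquad\operatorname{cov}(T,M')=\lambda.$$

Under Assumption 3, Lemma A.1 and (A.1) show that the characteristic function of $(T,M',\bar N)$ is Gaussian up to $o(1)$ at each point. Lemma A.2 lets us integrate over $\theta$ in (B.1) by dominated convergence. So $(T,M')$ has the same Gaussian approximation under complete randomization. Omitting $M'$ gives sufficiency in (i), with no condition on $\sigma_M$.

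For (ii), note that $\|w(z)\|\le C\sigma_M$. If $\hat y_i$ is replaced by $y_i(Z_i)$, then $\hat\lambda$ has mean $\lambda$ and variance $O(\max_z\|y(z)\|_\infty^2/n)=o(1)$. The replacement costs at most $C\sum_z|\bar Y_z-\bar Y(z)|=o_{\mathbb P}(1)$. Because $\liminf\pi_a>0$, all $o_{\mathbb P}(1)$ terms remain so under $\mathbb P_a$. Conditioning the asymptotically independent pair $(T-\lambda M',M')$ on $M'\le(a-p)/\sigma_M$ proves (ii).

For necessity in (i), suppose that $|g_i|/\sqrt n$ stays away from zero along a subsequence, for some $i=i_n$. Let $T'$ be $T$ with every term containing $W_i$ removed. Then $T-T'-g_iW_i/\sqrt n\to0$ in $L^2$ under both laws. Independence, (B.1) and Lemma A.2 give, under complete randomization,
$$\mathbb Ee^{\mathrm itT}=\mathbb Ee^{\mathrm itg_iW_i/\sqrt n}\;\mathbb Ee^{\mathrm itT'}+o(1).$$
If $T$ had a normal limit, $T'$ would be tight, and the limit would have a nondegenerate two-point convolution factor. This contradicts Cramér's decomposition theorem. ∎

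## C. Normal approximation under a tilted measure

Let $\mu(\xi)\propto\exp(\xi^\top J\xi/2)$ on $\{\pm1\}^n$, where $J$ is symmetric and $\kappa=\|J\|\le\kappa_0$. Here $\kappa_0\le1/16$ is a small absolute constant. Expectations in this appendix are under $\mu$.

Put $K=(J+\kappa I)^{1/2}$, so that $\|K\|^2\le2\kappa$. Let $x=K\xi+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I)$ independent of $\xi$, and let $h=Kx$. Given $x$, the signs are independent with $m_i=\tanh h_i$ and $v_i=1-m_i^2$.

The density of $x$ is even and proportional to $e^{-\mathcal V}$, where
$$\mathcal V=\tfrac12\|x\|^2-\sum_i\log\cosh h_i,\qquad\nabla^2\mathcal V=I-KDK\succeq\tfrac12I.$$
By Caffarelli (2000), $x$ is a $\sqrt2$-Lipschitz image of a standard Gaussian vector. The Gaussian Poincaré inequalities therefore give, for $k\ge2$,
$$\operatorname{var}F\le2\mathbb E\|\nabla F\|^2,\qquad\mathbb E|F-\mathbb EF|^k\le C_k\mathbb E\|\nabla F\|^k.\tag{C.1}$$
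For a random vector or matrix $V$, write $[V]_4=(\mathbb E\|V\|_4^4)^{1/4}$.

**Lemma C.1.** We have $\mathbb Ev_i\ge1-4\kappa$, and for every polynomial $U$:

(i) the $L^k$ norms of $U-\mathbb EU$ and $\|c+2Bm\|$ are at most $C_k|U|$, and $[c+2Bm]_4\le C|U|_4$;

(ii) $\operatorname{var}U=\|c\|^2+2\|B\|_F^2+O(\sqrt\kappa\,|U|^2)$.

Moreover:

(iii) $\Sigma_\mu:=\operatorname{cov}(\xi)=I+J^\circ+O(\kappa^2)$ in operator norm.

*Proof.* Symmetry and (C.1) give $\mathbb Eh_i^2\le4\kappa$, $\mathbb Eh_i^4\le C\kappa^2$, and $\|w^\top m\|_{L^k}\le C_k\sqrt\kappa\|w\|$. The first bound gives $\mathbb Ev_i\ge1-4\kappa$. The last, applied to the rows of $B$, gives the claims on $c+2Bm$.

Now use
$$U-\mathbb E(U|x)=(c+2Bm)^\top\tilde\xi+\tilde\xi^\top B\tilde\xi,\qquad\nabla\mathbb E(U|x)=KD(c+2Bm).$$
Whittle's inequality and (C.1) complete (i).

For (ii), we have $\operatorname{var}\mathbb E(U|x)=O(\kappa|U|^2)$ and $\mathbb E\|Bm\|^2=O(\kappa|U|^2)$, while
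$$\operatorname{var}(U|x)=\sum_iv_i(c+2Bm)_i^2+2\sum_{i,j}v_iv_jB_{ij}^2.$$
Take expectations and use $\mathbb E(1-v_i)\le4\kappa$.

For (iii), $\operatorname{cov}(h)=K^2+K^2\Sigma_\mu K^2=K^2+O(\kappa^2)$. For unit $w$, (C.1) gives
$$\operatorname{var}\{w^\top(m-h)\}\le4\kappa\max_i\mathbb Eh_i^4\le C\kappa^3.$$
So $\operatorname{cov}(m)=K^2+O(\kappa^2)$. The matrix $\Sigma_\mu$ has unit diagonal and the same off-diagonal part as $\operatorname{cov}(m)$. ∎

**Proposition C.2.** If $\mathbb ET=0$ and $|T|,|U|\le L$, then
$$\big|\mathbb E(Te^{\mathrm iU})-\mathrm i\operatorname{cov}(T,U)\,\mathbb Ee^{\mathrm iU}\big|\le C_L(\epsilon_T+\|B\|),\qquad\epsilon_T=|T|_4+\|\operatorname{cov}(T,\xi)\|_4.$$

*Proof.* **Step 1: a covariance representation.** Put $\Phi=\mathbb E(T|x)$. Let $x_t$ be the diffusion with generator $\mathcal L=\Delta-\nabla\mathcal V\cdot\nabla$, started at $x$. Its Jacobian $R_t=\partial x_t/\partial x$ solves $\dot R_t=-\nabla^2\mathcal V(x_t)R_t$, so $\|R_t\|\le e^{-t/2}$.

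For fixed $n$, both $\Phi$ and $\nabla^2\mathcal V$ have bounded derivatives of all orders, so the higher derivatives of the flow also decay exponentially. Hence $\psi(x)=\int_0^\infty\mathbb E_x\Phi(x_t)dt$ is smooth, has bounded derivatives, and solves $-\mathcal L\psi=\Phi$.

Integration by parts gives $\operatorname{cov}(\Phi,F)=\mathbb E(\nabla\psi^\top\nabla F)$ for smooth Lipschitz $F(x)$. Taking $F=\psi$ and using (C.1) yields $\mathbb E\|\nabla\psi\|^2\le2\operatorname{var}\Phi\le C_L$.

Put
$$\zeta=K\nabla\psi,\qquad b'=b+2Am+\zeta,\qquad T^\sharp=b'^\top\tilde\xi+\tilde\xi^\top A\tilde\xi.$$
For any function $F$ of $\xi$, we have $\nabla\mathbb E(F|x)=K\mathbb E(\tilde\xi F|x)$. Therefore
$$\mathbb E(TF)=\mathbb E\{(T-\Phi)F\}+\operatorname{cov}\{\Phi,\mathbb E(F|x)\}=\mathbb E(T^\sharp F).\tag{C.2}$$

**Step 2: $\zeta$ is small in $\ell^4$.** Let $\Psi=\nabla^2\psi$. Let $v_i'$ be the derivative of $\operatorname{sech}^2$ at $h_i$, so $|v_i'|\le1$. Differentiating $-\mathcal L\psi=\Phi$ twice gives
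$$-\mathcal L\Psi+\nabla^2\mathcal V\,\Psi+\Psi\,\nabla^2\mathcal V=\Theta:=K\{\operatorname{diag}(v'\circ b')+2DAD\}K.$$
Itô's formula for $R_t^\top\Psi(x_t)R_t$ then gives
$$\Psi(x)=\int_0^\infty\mathbb E_x\{R_t^\top\Theta(x_t)R_t\}dt.$$
By Minkowski's inequality, stationarity and Lemma C.1,
$$[\Psi]_4\le[\Theta]_4\le2\kappa\,(C|T|_4+[\zeta]_4).\tag{C.3}$$

The gradient of $\zeta_i$ is the $i$th row of $K\Psi$. So (C.1) and the row bound give $[\zeta-\mathbb E\zeta]_4\le C[\Psi]_4$.

Taking $F=\xi_i$ in (C.2) gives $\operatorname{cov}(T,\xi_i)=\mathbb E(v_ib_i')$. Since $\mathbb Ev_i\ge1/2$,
$$|\mathbb E\zeta_i|\le2\big\{|\operatorname{cov}(T,\xi_i)|+\mathbb E|(b+2Am)_i|+\mathbb E|\zeta_i-\mathbb E\zeta_i|\big\}.$$
Together these give $[\zeta]_4\le C\epsilon_T+C\kappa[\zeta]_4$ with an absolute constant $C$. For $\kappa_0$ small enough, we conclude that
$$[\zeta]_4+[\Psi]_4+[b']_4\le C\epsilon_T.\tag{C.4}$$

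**Step 3: conclusion.** Put $c'=c+2Bm$ and
$$\Gamma(x)=\operatorname{cov}(T^\sharp,U\,|\,x)=b'^\top Dc'+2\sum_{i,j}v_iv_jA_{ij}B_{ij}.$$
By (C.2), $\mathbb E\Gamma=\operatorname{cov}(T,U)$. Apply Lemma A.1 conditionally on $x$. With (C.2), (C.4) and Hölder's inequality, this gives
$$|\mathbb E(Te^{\mathrm iU})-\mathrm i\mathbb E(\Gamma e^{\mathrm iU})|\le C_L(\epsilon_T+\|B\|).$$
Differentiating $D$, $b'$, $c'$ and the double sum in turn gives
$$\|\nabla\Gamma\|\le C\big\{(\|b'\|_4+\|A\|+\|\Psi\|)\|c'\|+\|B\|\|b'\|+\|A\|\|B\|_F\big\}.$$
By (C.1) and (C.4), the standard deviation of $\Gamma$ is at most $C_L(\epsilon_T+\|B\|)$. ∎

We call a sequence of centered polynomials *diffuse* if $|T|=O(1)$ and $\epsilon_T\to0$.

## D. From the tilted measure to rerandomization

Throughout this appendix, $n_1=n_0$, Assumptions 4–5 hold, $\delta\le\delta_0$ and $\delta\sqrt p\to\infty$. Identify $W$ with $\xi$, and put $\iota=\mathbf 1/\sqrt n$. Consider
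$$J=-\beta H+d\iota^\top+\iota d^\top,\qquad d\perp\iota.$$
The terms containing $d$ vanish in $\xi^\top J\xi$ when the arms are equal. They are included to make the arm-size statistic diffuse.

**Lemma D.1.** For $\delta_0$ small and $n$ large, there are $\beta\in[\delta/2,2\delta]$ and $\|d\|\le3\delta$ such that $\mathbb E_\mu M=a$ and $P\Sigma_\mu\iota=0$. Moreover, $\beta=\delta+O(\delta^2+\delta/p)$.

*Proof.* On the convex compact set $\{0\le\beta\le2\delta,\ d\perp\iota,\ \|d\|\le3\delta\}$ we have $\|J\|\le5\delta$. Since $J^\circ\iota=d+\beta\operatorname{diag}(H)\iota-2d/n$, Lemma C.1(iii) gives
$$\|d-P\Sigma_\mu\iota\|\le2\delta+6\delta/n+C\delta^2,\qquad\mathbb E_\mu M=p-\beta\nu+O(\delta+\delta^2p).$$
So the continuous map
$$(\beta,d)\mapsto\big(\beta+(\mathbb E_\mu M-a)/\nu,\ d-P\Sigma_\mu\iota\big)$$
sends the set into itself, and its first component is $\delta+O(\delta^2+\delta/p)$. Apply Brouwer's fixed point theorem. ∎

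Fix this $\mu$. Put
$$\bar M=\frac{M-a}{\sqrt p},\qquad\bar N=\iota^\top\xi,\qquad\Lambda=\frac{\beta\sqrt p}2\to\infty,\qquad\phi(t)=e^t1\{t\le0\}.$$
Then
$$\mathbb E_aF=\frac{\mathbb E_\mu[F\,\phi(\Lambda\bar M)1\{\bar N=0\}]}{\mathbb E_\mu[\phi(\Lambda\bar M)1\{\bar N=0\}]}.\tag{D.1}$$

Let $V_M$ and $V_N$ be the $\mu$-variances of $\bar M$ and $\bar N$. Symmetry gives $\operatorname{cov}_\mu(\bar M,\xi)=0$, and Lemma D.1 gives $\operatorname{cov}_\mu(\bar N,\xi)=V_N\iota$. Thus $\bar M$ and $\bar N$ are diffuse and uncorrelated. Their variances are bounded, and the formula for $\operatorname{var}(U|x)$ gives $V_M\ge c_1$ and $V_N\ge1/2$.

For $S\ge1/2$, let $\mathcal E_S$ be the set of pairs $i\ne j$ with $|H_{ij}|\le1/(4S)$, and put $\nu_S=\sum_{\mathcal E_S}H_{ij}^2$. Since $H_{ij}^2\le q_i\le1/4$, we have $\nu_{1/2}=\nu$.

**Lemma D.2.** Fix $S$ with $\liminf\nu_S/p>0$, and fix an integer $k\ge0$. Uniformly over $\mu$-centered $U$ with $|U|\le1$, $|s|\le S\sqrt p$ and $|\theta|\le\pi\sqrt n/2$,
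$$\big|\mathbb E_\mu(U^ke^{\mathrm is\bar M+\mathrm i\theta\bar N})\big|\le C\{(1+s^2)(1+\theta^2)\}^{-3/4}.$$

*Proof.* Put $F=\mathbb E_\mu e^{\mathrm i(U+s\bar M+\theta\bar N)}$.

**Step 1: decay in $\theta$.** By (C.1), $\sum_iv_i\ge n/4$ outside an event of probability $O(1/n)$. Lemma A.2, applied given $x$, and Lemma C.1(i) yield
$$|F|\le C(1+|s|)^2/(1+\theta^2).\tag{D.2}$$

**Step 2: decay in $s$.** We show that, for every $j$,
$$|F|\le C_j(1+|s|)^{-j}.\tag{D.3}$$
We may assume $|s|\ge1$. Put $\rho=s/\sqrt p$.

The function $\sum_{(i,l)\in\mathcal E_S}v_iv_lH_{il}^2$ of $x$ has mean at least $\nu_S/2$ and gradient $O(\sqrt p)$. By (C.1), it exceeds $\nu_S/4$ outside an event of probability $O(p^{-j})$. Fix such an $x$. Averaging over all subsets shows that some $\mathcal I\subset[n]$ satisfies
$$\sum_{(i,l)\in\mathcal E_S,\ i\in\mathcal I,\ l\notin\mathcal I}v_iv_lH_{il}^2\ge\nu_S/16.$$

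Work conditionally on $x$. Let $\xi'$ be an independent copy of $\xi$, and put $\Delta_l=(\xi_l-\xi_l')1\{l\notin\mathcal I\}$. Cauchy–Schwarz in $(\xi_i)_{i\in\mathcal I}$, followed by integration over these signs, gives
$$\big|\mathbb E(e^{\mathrm i(U+s\bar M+\theta\bar N)}\,|\,x)\big|^2\le\mathbb E\exp\Big\{-\frac12\sum_{i\in\mathcal I}v_i\sin^2\big(2\rho(H\Delta)_i+2(B\Delta)_i\big)\Big\}.$$
The sum in the exponent is nonnegative, and it is at least $\mathcal X/2-4\|B\Delta\|^2$, where
$$\mathcal X=\sum_{i\in\mathcal I}v_i\sin^2\{2\rho(H\Delta)_i\}.$$
Since $\sum_l\sin^2(4\rho H_{il})\le16S^2$, and $|4\rho H_{il}|\le1$ on $\mathcal E_S$,
$$\mathbb E\mathcal X=\frac12\sum_{i\in\mathcal I}v_i\Big[1-\prod_{l\notin\mathcal I}\{1-v_l\sin^2(4\rho H_{il})\}\Big]\ge c\rho^2\nu_S\ge c's^2.$$

As a function of $\Delta$, $\mathcal X$ has gradient of norm at most $8\rho^2\|H\Delta\|$. Its second derivative in $\Delta_l$ is at most $8\rho^2H_{ll}$ in absolute value. So the squared changes caused by resampling one coordinate sum to at most $C\rho^4(\|H\Delta\|^2+p)$.

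The moment Efron–Stein inequality (Boucheron et al., 2005, Theorem 2) bounds the centered $L^j$ norm by $C_j$ times the $L^j$ norm of the square root of this sum. Hence
$$\|\mathcal X-\mathbb E\mathcal X\|_{L^j}\le C_j\rho^2\sqrt p,\qquad \mathbb P(\mathcal X<\mathbb E\mathcal X/2)=O(p^{-j/2}).$$
Also $\mathbb P(4\|B\Delta\|^2>\mathbb E\mathcal X/8)=O(|s|^{-j})$. Outside these two events, the exponential is at most $e^{-c's^2/16}$. Since $p\ge s^2/S^2$ and $j$ is arbitrary, (D.3) follows.

**Step 3: polynomial factors.** A weighted geometric mean of (D.2) and (D.3) gives
$$|F|\le C\{(1+s^2)(1+\theta^2)\}^{-9/10}.$$
This also holds with $tU$ in place of $U$ for $|t|\le1$. By Lemma C.1(i), the derivative of order $6k$ in $t$ is bounded. The Landau–Kolmogorov inequality on $[-1,1]$ then bounds the $k$th derivative by a constant times the $5/6$ power of the last display. ∎

**Proposition D.3.** Let $U$ be a $\mu$-centered polynomial with $|U|=O(1)$, and fix $k\ge1$.

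(i) The denominator in (D.1) is of exact order $1/(\Lambda\sqrt n)$, and $\mathbb E_a|U|^k=O(1)$.

(ii) If $\|B\|\to0$ and $U$ is $\mu$-uncorrelated with $\bar M$ and $\bar N$, then $\mathbb E_aU^k=\mathbb E_\mu U^k+o(1)$.

(iii) $\mathbb E_a|\bar M|^k\to0$.

*Proof.* Let $\phi_0$ be continuous and integrable, with Fourier transform supported in a fixed interval $[-L,L]$. Fourier inversion and (B.1) give
$$\Lambda\sqrt n\,\mathbb E_\mu[U^k\phi_0(\Lambda\bar M)1\{\bar N=0\}]=\frac1{2\pi^2}\iint\hat\phi_0(s/\Lambda)\,\mathbb E_\mu(U^ke^{\mathrm is\bar M+\mathrm i\theta\bar N})\,ds\,d\theta.\tag{D.4}$$
The integral is over $|s|\le L\delta\sqrt p$ and $|\theta|\le\pi\sqrt n/2$. Lemma D.2 applies, with $S=1/2$ if $\delta\to0$, and by Assumption 5 otherwise. So (D.4) is $O(1)$.

Now let $U$ be as in (ii). Proposition C.2 and (A.1) give, uniformly in $|t|\le1$,
$$\mathbb E_\mu e^{\mathrm i(tU+s\bar M+\theta\bar N)}=e^{-(s^2V_M+\theta^2V_N)/2}\,\mathbb E_\mu e^{\mathrm itU}+o(1).$$
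All derivatives in $t$ are bounded, so this relation may be differentiated. By dominated convergence, (D.4) equals
$$\frac{\int\phi_0}{\pi\sqrt{V_MV_N}}\;\mathbb E_\mu U^k+o(1).\tag{D.5}$$
This also holds for $k=0$.

The indicator of any interval has a continuous majorant and minorant with Fourier support in $[-L,L]$, each with $L^1$ error $2\pi/L$ (Selberg's construction; see Vaaler, 1985). Since $\phi=\int_0^\infty e^{-r}1_{[-r,0]}\,dr$, there are band-limited functions $\phi^-\le\phi\le\phi^+$ with $\int(\phi^+-\phi^-)=4\pi/L$. Moreover,
$$|U^k(\phi-\phi^-)|\le(1+U^{2k})(\phi^+-\phi^-).$$
Letting $n\to\infty$ and then $L\to\infty$ extends (D.5) to $\phi_0=\phi$. This proves (ii) and the claim about the denominator. The rest of (i) follows from $\phi\le\phi^+$ and the bound on (D.4) for even powers.

For (iii), use $\phi(t)1\{t\le-r\}\le e^{-r}\phi^+(t+r)$. By (D.5),
$$\limsup\mathbb P_a(\Lambda\bar M\le-r)\le Ce^{-r}.$$
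Since $\bar M\le0$ under $\mathbb P_a$ and $\Lambda\to\infty$, we get $\bar M\to0$ in probability. Part (i) supplies uniform integrability. ∎

Apply (ii) to $c^\top\xi$ for arbitrary sequences of unit vectors $c\perp\iota$. Together with Lemmas C.1(iii) and D.1, this gives, in operator norm and uniformly in $i$,
$$\begin{aligned}\Sigma&=P\Sigma_\mu P+o(1)=P-\delta PH^\circ P+O(\delta^2)+o(1),\\ \ell_i&=H_{ii}-\delta q_i+O(\delta^2)+o(1).\end{aligned}\tag{D.6}$$

## E. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(i).* Let $\mathcal Z$ be the mean of $e^{\xi^\top J\xi/2}$ under uniform signs. Under that law, $\bar N=0$ has probability of order $n^{-1/2}$. A change of measure and Proposition D.3(i) give $\pi_a\asymp\mathcal Ze^{\beta a/2}/\Lambda$.

Differentiating along $tJ$, $0\le t\le1$, and using Lemma C.1(iii),
$$\log\mathcal Z=\tfrac12\operatorname{tr}J+\tfrac14\|J^\circ\|_F^2+O(\delta^3p)=-\tfrac12\beta p+\tfrac14\beta^2\nu+O(\delta^3p+1).$$
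Thus
$$\log\pi_a=-\tfrac14\delta^2\nu+\tfrac14(\beta-\delta)^2\nu+O(\delta^3p+\log\Lambda).$$
The claim follows from Lemma D.1, since $\Lambda^2\asymp\delta^2\nu\to\infty$. ∎

*Proof of Theorem 2(ii).* Put $y^*=(u+f\circ W)/2$, so that $y_i^*=y_i(Z_i)$. Direct calculation gives
$$\hat\tau_{\rm adj}-\bar\tau=\frac2nW^\top y^*-\frac{2(n-1)}{n(n-2)}W^\top H\hat y,\qquad y^*-\hat y=\frac{f^\top W}{2n}\mathbf 1+\frac{u^\top W}{2n}W.\tag{E.1}$$
Therefore
$$\hat\tau_{\rm rr}-\bar\tau=\frac2n\omega^\top y^*-\frac2n(\omega-W)^\top(y^*-\hat y)+O(n^{-1}).$$
By Proposition D.3(i), each of
$$f^\top W,\qquad u^\top W,\qquad(\omega-W)^\top\mathbf 1=\ell^\top W,\qquad(\omega-W)^\top W=\mathbb E_aM-M$$
is $O_{\mathbb P}(\sqrt n)$. Hence
$$\sqrt n(\hat\tau_{\rm rr}-\bar\tau)=T+o_{\mathbb P}(1),\qquad T=n^{-1/2}\omega^\top(u+f\circ W).$$
We have $\mathbb E_a\omega=0$, $\mathbb E_a(\omega_iW_i)=1$ and $\mathbf 1^\top f=0$. So $\mathbb E_aT=0$, and symmetry gives $\operatorname{var}_aT=\sigma_a^2$.

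On $\{\bar N=0\}$, $T$ agrees with a polynomial, again denoted $T$, whose coefficients are
$$b=\frac{P(I-H+\operatorname{diag}\ell)u}{\sqrt n},\qquad A=-\frac{H^\circ\operatorname{diag}f+\operatorname{diag}f\,H^\circ}{2\sqrt n}.$$
Assumptions 2–3 and (D.6) give $|T|=O(1)$ and $|T|_4\to0$. Put
$$\tilde T=T-\mathbb E_\mu T-V_M^{-1}\operatorname{cov}_\mu(T,\bar M)\,\bar M.$$
This is $\mu$-uncorrelated with $\bar M$. It is also uncorrelated with $\bar N$, because $b\perp\iota$ and $\Sigma_\mu\iota=V_N\iota$. Moreover, in Euclidean norm,
$$\operatorname{cov}_\mu(\tilde T,\xi)=\Sigma_\mu b=\Sigma b+o(1).$$
By Assumption 6, $\tilde T$ is diffuse.

Proposition C.2, (A.1) and Lemma C.1(i) now show that each $\mu$-moment of $\tilde T$ is within $o(1)$ of the corresponding moment of $\mathcal N(0,\operatorname{var}_\mu\tilde T)$. Proposition D.3(ii) transfers this to $\mathbb P_a$.

In particular $\mathbb E_a\tilde T\to0$. Together with $\mathbb E_aT=0$ and Proposition D.3(iii), this gives $T-\tilde T\to0$ in $L^2(\mathbb P_a)$. Thus $\sigma_a^2=\operatorname{var}_\mu\tilde T+o(1)=O(1)$, and the method of moments finishes the proof. ∎

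*Proof of Theorem 2(iii).* If $\delta\to0$, Assumption 5 holds by definition. By (D.6), $\Sigma b=b+o(1)$ and $b=g/\sqrt n+o(1)$ in Euclidean norm, so Assumption 6 holds.

By Lemma C.1(ii) and polarization, the $\mu$-covariance matrix of $(T,\bar M)$ is within $o(1)$ of its value under independent uniform signs. Hence $\operatorname{var}_\mu\tilde T=\sigma_{\rm hd}^2-\lambda^2+o(1)$. ∎

*Proof of Theorem 2(iv).* By (E.1) and Proposition D.3(i),
$$\hat\tau_{\rm db}-\hat\tau_{\rm rr}=-\frac1n\sum_i(\ell_i-H_{ii})f_i+O_{\mathbb P}(n^{-1/2}).$$
The sum equals $\mathbb E_a\{W^\top H^\circ\operatorname{diag}(f)W\}$. By Proposition D.3(i), it differs by $O(\sqrt n)$ from the corresponding $\mu$-expectation. By Lemma C.1(iii), that expectation is
$$\operatorname{tr}\{H^\circ\operatorname{diag}(f)\Sigma_\mu\}=-\beta q^\top f+O(\delta\|f\|_\infty)+O\Big(\delta^2\sum_i|f_i|\sqrt{q_i}\Big).$$
Since $|q^\top f|\le\sum_i|f_i|\sqrt{q_i}=O(\sqrt{np})$, Lemma D.1 and part (ii) give the claim. ∎

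*Proof of Corollary 1.* Here $f=0$, so $\sigma_a^2=b^\top\Sigma b$. Put $\bar\ell=\alpha-\delta\alpha(1-\alpha)$, and split $u$ into $(I-H)u$ and $Hu$. By (D.6),
$$\sigma_a^2=\big[(1+\bar\ell)^2(1+\delta\alpha)(1-R^2)+\bar\ell^{\,2}\{1-\delta(1-\alpha)\}R^2\big]\sigma_{\rm cre}^2+O(\delta^2)+o(1).$$
At $\delta=0$ the main term is $\sigma_{\rm hd}^2+o(1)$, and its derivative there is $-\alpha G\sigma_{\rm cre}^2$. ∎

## F. Inference

*Proof of Theorem 3.* Part (i) follows from the cited bound, from $\hat\lambda-\lambda=o_{\mathbb P}(1)$ (Appendix B), and from $\liminf\pi_a>0$.

For (ii), Proposition D.3(i) gives $\|\Omega_1\|+\|\Omega_2\|=O(1)$. By (D.6), $|\Sigma_{ij}|\le1/2$ for $i\ne j$ when $\delta_0$ is small. Hence
$$\hat\sigma_a^2=\frac4n\{\hat y^\top B_1\hat y+(W\circ\hat y)^\top B_2(W\circ\hat y)\},$$
where $B_{1,ii}=\Omega_{1,ii}$, $B_{2,ii}=0$, and
$$B_{k,ij}=\frac{\Omega_{k,ij}-\Sigma_{ij}\Omega_{3-k,ij}}{1-\Sigma_{ij}^2}\qquad(i\ne j).$$
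The off-diagonal entries of $B_k-\Omega_k$ are at most $2|\Sigma_{ij}|(|\Omega_{1,ij}|+|\Omega_{2,ij}|)$ in absolute value. Their row sums are bounded by Cauchy–Schwarz, so $\|B_k\|=O(1)$.

By (E.1), $\|\hat y-y^*\|=O_{\mathbb P}(1)$. We may therefore replace $\hat y$ by $y^*$ at a cost of $o_{\mathbb P}(1)$. The result is a polynomial $U$ with
$$|U|\le C(\|u\|_\infty+\|f\|_\infty)/\sqrt n\to0.$$
Proposition D.3(i), applied after centering and rescaling, gives $\operatorname{var}_aU\to0$.

Finally, symmetry gives $\mathbb P_a(W_i=w,W_j=w')=(1+\Sigma_{ij}ww')/4$. Also $\Omega_{1,ii}=\Omega_{2,ii}+1$. Thus
$$n\,\mathbb E_aU=\sum_i\Omega_{1,ii}(u_i^2+f_i^2)+\sum_{i\ne j}(\Omega_{1,ij}u_iu_j+\Omega_{2,ij}f_if_j)=n\sigma_a^2+\|f\|^2.$$
Since $\|f\|^2/n=S_\tau^2+o(1)$, the proof is complete. ∎

## G. Justification of assumptions

*Proof of Proposition 1.* Assumptions 3 and 6 both concern $\|Lu\|_\infty$, for matrices $L$ determined by $H$ and $\delta$. By (D.6), $\|L\|=O(1)$.

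(i) We have $\mathbb E\|Lu\|_4^4\le Cn\|Q\|^4=o(n^2)$. Apply Markov's inequality.

(ii) Here $H$ is a uniformly random rank-$p$ projection in $\mathbf 1^\perp$. For unit $w\perp\mathbf 1$, the variable $w^\top Hw$ is Beta$(p/2,(n-1-p)/2)$, whose fourth central moment is $O(p^2/n^4)$. By polarization,
$$\mathbb E\sum_{i\ne j}H_{ij}^4=O(1),\qquad \mathbb E\|\eta\|^2=O(1).$$
Since $\nu=p(1-\alpha)-\|\eta\|^2$, Assumptions 4–5 follow. Assumption 2 follows from the bounded fourth moments.

By (D.6) and a subsequence argument, the $H$-measurable event $\{\|L\|\le C\}$ has probability tending to one. On this event, the error part of $u$ is handled as in (i).

Given $H$, the signal $u_0=PX(\beta_1+\beta_0)$ is spherically symmetric in the range of $H$, and $\mathbb E\|u_0\|^4=O(n^2)$. On the same event $\|LH\|_4^4\le Cp$. Hence
$$\mathbb E\big[\|Lu_0\|_4^4\,1\{\|L\|\le C\}\big]\le \frac{Cp}{p^2}\,\mathbb E\|u_0\|^4=O(n^2/p)=o(n^2).$$
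Markov's inequality completes the proof. ∎
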